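# Surfing a Changing Web: A Dichotomy for Learning Optimal Strategies under Markovian Churn

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ioannidis and Massoulié showed that an optimal randomized websurfing strategy can be learned from a surfer's approvals, provided that content is independent across visits. We study how far this proviso can be relaxed, by letting approvals depend on a hidden finite Markov chain that is common to all websites. Fix the chain and a non-increasing, summable rating of the search length. In the worst case over interests and content, only two things can happen. If the expected rating is always concave, the best error with $N$ websites and $T$ days is of order $\min\{1,\sqrt{N/T}\}$. Otherwise, for large $N$, it is of order $\min\{1,\sqrt{N^K/T}\}$, where $K$ is the length of the longest search with a positive rating. If $K=\infty$, no polynomial number of days suffices in this second case.

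When very short gaps between clicks are rare, we also identify the ratings that remain easy under every reversible continuous-time chain. They are exactly those whose decrements form a positive semidefinite Hankel matrix. The rating $k^{-2}$ qualifies, but no rating with $3\le K<\infty$ does.

## 1. INTRODUCTION

A recommendation toolbar such as StumbleUpon shows a websurfer one website after another until she approves one. Ioannidis and Massoulié [1] studied toolbars that draw these websites independently from a distribution, the *surfing strategy*, and earn a rating $R(Y)$ when the search takes $Y$ visits. They proved that the expected rating is concave in the strategy, and that a stochastic gradient method finds an optimal strategy.

Their analysis assumes that the content seen at one visit is independent of the content seen earlier. As they note, this is unrealistic for websites that are seldom updated. It also fails when a story spreads over many websites at once, or when the surfer's mood drifts during her search. This leads to our question: *when successive visits are dependent, can an optimal strategy still be learned without trying all sequences of websites?*

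We model the dependence by a hidden Markov chain that moves from click to click. The model of [1] is the case of a chain with one state.

Our first contribution is a lower bound showing that concavity is necessary for efficient learning. Suppose that, for a given chain and rating, concavity fails in a single instance with two websites. If only searches of at most $K$ visits earn a positive rating, then reaching a small error $\varepsilon$ among $N$ websites takes $\Theta(N^K/\varepsilon^2)$ days in the worst case. This is the cost of treating all sequences of $K$ websites as unrelated. If concavity never fails, the cost is $\Theta(N/\varepsilon^2)$. The constants depend on the chain and the rating, and no intermediate exponent occurs.

Our second contribution locates the boundary between these cases. Suppose that the hidden state is reversible in continuous time and that very short gaps between clicks are rare. Concavity then holds for every such chain exactly when the rating satisfies a Hankel condition. The two examples of ratings in [1] fall on opposite sides: $R(k)=k^{-2}$ is always easy, whereas a rating cut off after 30 visits can require order $N^{30}$ days.

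We also prove two results that limit the lower bound. Concavity always holds if the gaps between clicks are mixtures of exponentials. If websites are updated independently of each other, $O(N\log N)$ days suffice for any fixed rating and accuracy.

Section 2 reviews earlier work and Section 3 gives the model. The main results are stated in Section 4 and proved in Section 5. Section 6 treats independent updates, Section 7 gives examples, and Section 8 concludes.

## 2. RELATED WORK

The convergence theorems of [1] rest on concavity and come with no lower bound. Pasteris et al. [2] also use the concavity of independent sampling. With exponentiated gradient, they obtain $(1-1/e)$-regret $\tilde O(\sqrt{KNT})$ for sum-max bandits, where content is fixed within each round. Our upper bound uses a likelihood-ratio gradient estimate of the same kind as theirs, together with the mirror descent method of [3].

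The closest lower bounds concern the best *subset* of $K$ items. Simchowitz, Jamieson and Recht [4] hide a parity constraint on one subset, and show that order $\binom NK$ rounds are needed to find it. Chen, Han and Wang [5] prove regret $\Theta(\sqrt{N^KT})$ for subset selection with non-polynomial rewards. These results do not give a lower bound for surfing strategies. In particular, the content in [4] is fixed within a round, so it can be absorbed into the topic, and the surfing problem is then concave. We borrow their parity construction. Our new step is to show that any failure of concavity can force optimal strategies to be subsets.

Vlassis, Littman and Barber [6] show that optimizing a blind randomized controller of a Markov decision process is NP-hard, using the Motzkin–Straus theorem [7]. Our forcing step is in the spirit of that theorem. Their reduction builds the dynamics from an input graph. Our bound is statistical and holds for a fixed, known chain that the mechanism cannot influence. They also use the convexity of the matrix fractional function, as we do in Theorem 2.

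Convexity of the spectral radius under diagonal scaling was studied by Friedland [8] and by Delmas, Dronnier and Zitt [9]. In our setting, that quantity describes only the exponential decay rate of the search length. Our Hankel condition is the classical criterion for operator convexity [10, 11]. What we add is that reversible Markov chains are rich enough to make it necessary. Finally, Theorem 3 uses Kingman's representation of certain renewal processes as time-changed Poisson processes [12].

## 3. SYSTEM DESCRIPTION

### 3.1 Topics and Churn

A *churn chain* is an irreducible transition matrix $P$ on a finite set $\Omega$, with stationary distribution $\pi$. An *instance* consists of $N$ websites, a distribution $d$ over finitely many topics, and probabilities $p_{w,f}(z)$ for each website $w$, topic $f$ and state $z$. For each topic, at least one of these probabilities is positive.

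Each day, a topic $f\sim d$ and a stationary trajectory $Z_1,Z_2,\dots$ of $P$ are drawn afresh and independently. Both are hidden. If the $t$-th website shown is $w$, the surfer approves it with probability $p_{w,f}(Z_t)$, using an independent coin. The search ends at the first approval, whose index is $Y$.

We call $b_{w,f}=1-p_{w,f}\in[0,1]^\Omega$ the *miss vector* of $w$. The probability that $w_1,\dots,w_k$ are all rejected is
$$\operatorname{miss}(w_1,\dots,w_k)=\sum_f d_f\,\mathbb E\prod_{t=1}^k b_{w_t,f}(Z_t).$$

### 3.2 Surfer Optimization

We keep the assumption of [1] on the rating throughout, and exclude the zero rating.

**Assumption 1.** *The function $R:\{1,2,\dots\}\to\mathbb R$ is non-increasing and summable, and $R(1)>0$.*

Write
$$r_k=R(k)-R(k+1),\qquad \bar R=\sum_kR(k)=\sum_kkr_k,\qquad K=\sup\{k:R(k)>0\}.$$

A strategy is a point $x$ of the probability simplex $D\subset\mathbb R^N$. Its expected rating is $F(x)=\mathbb E[R(Y)]$, where websites are drawn independently from $x$. Since $R(Y)=R(1)-\sum_kr_k\mathbf 1_{Y>k}$, maximizing $F$ amounts to minimizing the *loss*
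$$L(x)=R(1)-F(x)=\sum_kr_k\sum_{w_1,\dots,w_k}\operatorname{miss}(w_1,\dots,w_k)\,x_{w_1}\cdots x_{w_k}.\tag{1}$$
Equivalently,
$$L(x)=\sum_fd_f\,\Lambda\Big(\sum_wx_wb_{w,f}\Big),\qquad \Lambda(v)=\sum_kr_k\,\mathbb E\prod_{t=1}^kv(Z_t).\tag{2}$$
Termwise differentiation shows that $\Lambda$ is continuously differentiable on $[0,1]^\Omega$ and smooth in its interior. At the constant vector with entries $u$, it equals $\psi(u)=\sum_kr_ku^k$.

We call the pair $(P,R)$ *regular* if $\Lambda$ is convex. By (2), this holds exactly when $F$ is concave in every instance, and it suffices to check instances with two websites and one topic.

### 3.3 Mechanisms

A *mechanism* knows $P$, $R$, $N$ and the number of days $T$. It may choose each website by any randomized rule based on all earlier feedback, and it may abandon a search. After $T$ days it outputs a strategy $\hat x$. The best achievable error is
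$$\mathcal E(N,T)=\inf_{\text{mechanisms}}\ \sup_{\text{instances}}\ \mathbb E\Big[\max_{x\in D}F(x)-F(\hat x)\Big].$$

### 3.4 Discussion of the Assumptions

Mechanisms need not sample independently while they learn, and their computation is unrestricted. Our lower bounds therefore reflect a lack of information.

The number of topics is unrestricted, in keeping with the content-agnostic approach of [1]. Appendix B shows that polynomially many topics suffice for the lower bound. The hidden state is shared by all websites, and Section 6 shows that this matters.

## 4. MAIN RESULTS

### 4.1 The Two Learning Rates

Let $\rho_m=\sum_{k\ge m}2^{-k}r_k$, which is positive for every finite $m\le K$.

**Theorem 1 (Dichotomy).** *Under Assumption 1, for every churn chain $P$ there is a constant $c_0=c_0(P,R)>0$ such that the following hold for all $T\ge1$.*

*(a) If $(P,R)$ is regular and $N\ge2$, then*
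$$c_0\min\Big\{1,\sqrt{N/T}\Big\}\le\mathcal E(N,T)\le3\bar R\sqrt{N/T}.$$

*(b) If $(P,R)$ is not regular, then for all integers $m\ge1$ and $N\ge44m$,*
$$c_0\,6^{-m}\rho_m\min\Big\{1,\sqrt{\lfloor N/m\rfloor^m/T}\Big\}\le\mathcal E(N,T)\le R(m+1)+3R(1)\sqrt{N^m/T}.$$

We always have $\mathcal E\le R(1)$. Taking $m=K$ in (b), or $m$ arbitrarily large when $K=\infty$, gives the following.

**Corollary 1.** *Suppose that $(P,R)$ is not regular. If $K<\infty$ and $N\ge44K$, then*
$$\mathcal E(N,T)=\Theta\Big(\min\Big\{1,\sqrt{N^K/T}\Big\}\Big),$$
*with constants depending only on $P$ and $R$. If $K=\infty$, no number of days polynomial in $N$ and $1/\varepsilon$ guarantees error $\varepsilon$.*

Sharing feedback, as proposed in [1], does not change the exponent. A single surfer can simulate $T$ days of a community $C$ of identical, independent surfers in $|C|T$ days. The lower bounds thus apply to communities with $T$ replaced by $|C|T$.

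### 4.2 Ratings that Tolerate Reversible Churn

Suppose now that the hidden state follows a continuous-time chain with a finite irreducible generator $Q$. Let the *dwell times* between clicks be independent of the chain and of each other, with law $\nu$ on $(0,\infty)$. The churn chain is then
$$P_{Q,\nu}=\int e^{tQ}\,\nu(dt).$$
We call $R$ a *Hankel rating* if every finite leading block of the matrix $[r_{i+j}]_{i,j\ge1}$ is positive semidefinite.

**Theorem 2 (Characterization).** *Let Assumption 1 hold.*

*(a) If $R$ is a Hankel rating, then $(P,R)$ is regular for every reversible $P$ with non-negative eigenvalues. This includes $P_{Q,\nu}$ for every reversible $Q$ and every $\nu$.*

*(b) If $R$ is not a Hankel rating and $\nu((0,t])=o(t)$ as $t\to0$, then $(P_{Q,\nu},R)$ fails to be regular for some reversible $Q$.*

The condition in (b) holds whenever reading a page takes some minimum time. It cannot be weakened to $O(t)$, as exponential dwell times show.

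**Theorem 3.** *Under Assumption 1, if $\nu$ is a mixture of exponential distributions, then $(P_{Q,\nu},R)$ is regular for every $Q$, reversible or not.*

Weibull dwell times therefore exhibit a sharp threshold. With shape at most 1 they are mixtures of exponentials, and every rating is easy. With shape above 1, only Hankel ratings are easy for all reversible chains.

## 5. ANALYSIS

### 5.1 Two Mechanisms

Both upper bounds use a standard form of mirror descent [3], whose analysis we recall. Let
$$\Delta(x,y)=\sum_i\frac{(\sqrt{x_i}-\sqrt{y_i})^2}{\sqrt{y_i}}$$
be the Bregman divergence of $-2\sum_i\sqrt{x_i}$.

**Lemma 1.** *Let $\mathcal K$ be a closed convex subset of the simplex in $\mathbb R^n$ that contains the uniform vector $x(1)$. Given non-negative random vectors $g(j)$, set*
$$x(j+1)=\arg\min_{x\in\mathcal K}\ \eta\langle g(j),x\rangle+\Delta(x,x(j)).$$
*All iterates have positive coordinates. If $\mathbb E\sum_ix_i(j)^{3/2}g_i(j)^2\le\kappa^2\sqrt n$ for all $j$, and $\eta=\kappa^{-1}\sqrt{2/T}$, then every $u\in\mathcal K$ satisfies*
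$$\frac1T\sum_{j=1}^T\mathbb E\langle g(j),x(j)-u\rangle\le3\kappa\sqrt{n/T}.$$

*Proof.* Positivity holds because the square root has infinite slope at zero. Write $y=x(j)$, $x=x(j+1)$ and $g=g(j)$. Optimality of $x$ gives
$$\eta\langle g,x-u\rangle\le\Delta(u,y)-\Delta(u,x)-\Delta(x,y).$$
Since $y_i-x_i\le2\sqrt{y_i}(\sqrt{y_i}-\sqrt{x_i})$, completing the square gives
$$\eta\langle g,y-x\rangle-\Delta(x,y)\le\eta^2\sum_iy_i^{3/2}g_i^2.$$
Add these inequalities, sum over $j$, and use $\Delta(u,x(1))\le2\sqrt n$. □

**Lemma 2.** *If $(P,R)$ is regular, then $\mathcal E(N,T)\le3\bar R\sqrt{N/T}$.*

*Proof.* On a day with positive strategy $x$, the search ends almost surely. From the websites $w_1,\dots,w_Y$ shown, form
$$g_w=\frac1{x_w}\sum_{t<Y}\big(R(t)-R(Y)\big)\mathbf 1_{w_t=w}\ \ge0.$$
Differentiating (1) gives
$$x_w\,\partial_wL(x)=\sum_kr_k\,\mathbb E\Big[\mathbf 1_{Y>k}\sum_{t\le k}\mathbf 1_{w_t=w}\Big]=x_w\,\mathbb E[g_w],$$
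so $g$ is an unbiased estimate of $\nabla L(x)$.

Extend $(w_t)$ to an infinite independent sequence. Then $x_wg_w\le\sum_tR(t)\mathbf 1_{w_t=w}$, and Cauchy–Schwarz gives $\mathbb E(x_wg_w)^2\le\bar R^2x_w$. Since $\sum_w\sqrt{x_w}\le\sqrt N$, Lemma 1 applies with $\mathcal K=D$ and $\kappa=\bar R$. By convexity, the average iterate has the stated error. □

**Lemma 3.** *For every pair $(P,R)$ and every $m\ge1$, we have $\mathcal E(N,T)\le R(m+1)+3R(1)\sqrt{N^m/T}$.*

*Proof.* Dropping the terms $k>m$ from (1) lowers $L$ by an amount between $0$ and $R(m+1)$. The truncated loss is linear in the product distribution $x^{\otimes m}$.

Apply Lemma 1 to the convex hull of these product distributions, with $n=N^m$. Each day, express the current iterate $\mu$ as a mixture of product distributions, draw a component $x^{\otimes m}$, and draw a sequence $\vec w$ from it. Show this sequence, and set
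$$g_{\vec w}=\frac1{\mu_{\vec w}}\sum_{k\le m}r_k\mathbf 1_{Y>k},$$
with all other coordinates zero. This is an unbiased estimate of the linear loss, and it satisfies the hypothesis with $\kappa=R(1)$. Output the strategy $x$ of a uniformly chosen day. □

### 5.2 From Non-Convexity to Subsets

Assume that $(P,R)$ is not regular. Then $\Lambda$ has a negative second derivative at some interior point $v$, in some direction $h$. After shrinking $h$, we have $v+uh\in(0,1)^\Omega$ for $|u|\le1$, and the function $\Phi(u)=\Lambda(v+uh)$ satisfies
$$-\beta\le\Phi''(u)\le-\alpha<0\qquad(|u|\le1)$$
for some constants $\alpha,\beta$. Since $\Lambda$ is not linear, $r_k>0$ for some $k\ge2$. Hence $\psi''$ is positive and non-decreasing on $(0,1)$.

Split the websites into groups $B_1,\dots,B_m$, each of size at least $n=\lfloor N/m\rfloor$. A *transversal* is a set $S$ containing exactly one website of each group. Let $u_S$ be the uniform strategy on $S$.

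The *null instance* has three families of topics. Within each family, the topic is uniformly distributed.

1. Topics $\tau\in\{\pm1\}^m$, where each $w\in B_j$ has the constant miss probability $\frac12+\frac14\tau_j$.
2. Topics $\sigma\in\{\pm1\}^N$, where $w$ has the miss vector $v+\sigma_wh$.
3. Topics $\xi\in\{0,1\}^N$, where $w$ has the constant miss probability $\xi_w/2$.

The first family rewards equal mass on the groups, and the second rewards concentration within a group. The third will hide a transversal. Their losses are
$$L_1(x)=\mathbb E\,\psi\Big(\tfrac12+\tfrac14\sum_j\tau_j\sum_{w\in B_j}x_w\Big),\quad L_2(x)=\mathbb E\,\Phi(\langle\sigma,x\rangle),\quad L_3(x)=\mathbb E\,\psi\big(\tfrac12\langle\xi,x\rangle\big).$$
Give the families positive probabilities $\omega_1,\omega_2,\omega_3$ such that
$$\omega_1\psi''(1/4)\ge16\,\omega_2\beta,\qquad16\,\omega_2\alpha\ge\omega_3\psi''(1/2).\tag{3}$$
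These probabilities can be chosen independently of $m$ and $N$. The null loss is $L_0=\sum_{i=1}^3\omega_iL_i$.

**Lemma 4.** *For every transversal $S$, the strategy $u_S$ minimizes $L_0$ over $D$.*

*Proof.* Let $y$ be a direction with $\sum_wy_w=0$. Then $\mathbb E\langle\sigma,y\rangle^2=\|y\|_2^2$ and $\mathbb E\langle\xi,y\rangle^2=\|y\|_2^2/4$. The second derivatives along $y$ therefore satisfy
$$\partial_y^2L_1\ge\frac{\psi''(1/4)}{16}\sum_j\Big(\sum_{w\in B_j}y_w\Big)^2,$$
$$-\beta\|y\|_2^2\le\partial_y^2L_2\le-\alpha\|y\|_2^2,\qquad0\le\partial_y^2L_3\le\frac{\psi''(1/2)}{16}\|y\|_2^2.$$

First fix the total mass of each group. The strategies with these masses form a product of simplices. On this set $L_1$ is constant, and $\omega_2L_2+\omega_3L_3$ is concave by (3). Hence $L_0$ attains its minimum there at an extreme point, which is supported within a transversal.

Next consider the strategies supported within a transversal $S$. Along directions supported in $S$, the sum of squares in the bound for $L_1$ equals $\|y\|_2^2$. By (3), $L_0$ is convex on these strategies. It is also invariant under permutations of $S$, so $u_S$ minimizes it among them. Finally, $L_0(u_S)$ does not depend on $S$. □

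For a transversal $S$, let $\chi_S(\xi)=\prod_{w\in S}(2\xi_w-1)$. Given $0<\theta\le1/4$, the *planted instance* for $S$ differs from the null instance only in the third family, where $\xi$ now has conditional probability $2^{-N}(1-\theta\chi_S(\xi))$. Its loss is
$$L_S=L_0-\omega_3\theta\,\Gamma_S,\qquad\Gamma_S(x)=\mathbb E\big[\chi_S(\xi)\,\psi(\tfrac12\langle\xi,x\rangle)\big],\tag{4}$$
where the expectation is over uniform $\xi$.

**Lemma 5.** *For all $x\in D$, we have $\Gamma_S(x)\ge0$ and $\sum_S\Gamma_S(x)\le\rho_m$. Moreover, $\Gamma_S(u_S)\ge(2e)^{-m}\rho_m$.*

*Proof.* For any set $V$ of websites,
$$\mathbb E\Big[\chi_S(\xi)\prod_{w\in V}\xi_w\Big]=2^{-|V|}\mathbf 1_{S\subseteq V}.$$
Let $V_k$ be the set of distinct websites among $k$ draws from $x$. Expanding $\psi$ gives
$$\Gamma_S(x)=\sum_{k\ge m}2^{-k}r_k\,\mathbb E\big[2^{-|V_k|}\mathbf 1_{S\subseteq V_k}\big].$$
The first two claims follow because $V_k$ has $2^{|V_k|}$ subsets. Under $u_S$, each $k\ge m$ has $V_k=S$ with probability at least $m!/m^m\ge e^{-m}$. □

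### 5.3 Proof of Theorem 1

Lemmas 2 and 3 give the upper bounds.

*Lower bound in (b).* We may assume that $\rho_m>0$. Put $\gamma=(2e)^{-m}\rho_m$ and $\theta=\frac14\min\{1,\sqrt{n^m/T}\}$.

We help the mechanism by announcing the family of each day's topic. On days of the third family, we also reveal $\xi_w$ whenever $w$ is shown. Let $\mathbf P_0$ and $\mathbf P_S$ be the laws of the complete record under the null and planted instances.

Consider one day, conditionally on the past. If its topic is in the first two families, the likelihood ratio of its record is 1, and we set $V=\emptyset$. Otherwise, let $V$ be the set of websites shown. Under $\mathbf P_0$ the unrevealed bits remain uniform given the record, so the likelihood ratio is
$$1-\theta\,\chi_S(\xi)\,\mathbf 1_{S\subseteq V}.$$
This ratio has mean 1 under $\mathbf P_0$. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, the chain rule gives
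$$\mathrm{KL}(\mathbf P_0\|\mathbf P_S)\le\theta^2\sum_{\text{days}}\mathbf P_0(S\subseteq V).$$

Under $\mathbf P_0$, each newly shown website has $\xi_w=0$ with probability $1/2$, and this ends the search. Thus $|V|$ is dominated by a geometric variable of mean 2, and
$$\sum_S\mathbf P_0(S\subseteq V)\le\mathbb E_0\binom{|V|}m\le\sum_{j\ge1}\binom jm2^{-j}=2.$$
There are at least $n^m$ transversals. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbf P_0$ and $\mathbf P_S$, averaged over $S$, is at most $\theta\sqrt{T/n^m}\le1/4$.

Say that $\hat x$ *finds* $S$ if $\Gamma_S(\hat x)\ge\gamma/2$. By Lemma 5, any strategy finds at most $2(2e)^m$ transversals. This is at most $n^m/4$, because $n\ge44>16e$. Averaging over $S$, the probability of finding $S$ is therefore at most $1/4$ under $\mathbf P_0$, and at most $1/2$ under $\mathbf P_S$.

If $\hat x$ does not find $S$, then (4) and Lemmas 4 and 5 give
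$$L_S(\hat x)-L_S(u_S)\ge\omega_3\theta\gamma/2.$$
Some planted instance thus has expected error at least $\omega_3\theta\gamma/4$. Since $2e<6$, the bound follows with $c_0=\omega_3/16$.

*Lower bound in (a).* This is the usual bandit argument [13]. Take one topic and let every miss probability be $1/2$. In the alternative indexed by $w$, lower the miss probability of $w$ by $\theta=\frac18\min\{1,\sqrt{N/T}\}$.

A visit to $w$ contributes $-\frac12\ln(1-4\theta^2)\le4\theta^2$ to the divergence. The expected total number of visits under the null is at most $2T$. The average total variation distance is therefore at most $2\theta\sqrt{T/N}\le1/4$.

It follows that $\mathbb E[\hat x_w]\le1/N+1/4\le3/4$ under some alternative $w$. There the error is at least $\psi'(1/4)\,\theta\,(1-\hat x_w)$, which proves the bound. □

### 5.4 Proof of Theorem 2

*Part (a).* Hamburger's theorem [14] states that a sequence with a positive semidefinite Hankel matrix is the moment sequence of a non-negative measure on $\mathbb R$. Hence $r_{k+2}=\int t^k\,\mu(dt)$ for all $k\ge0$. These moments are bounded, so $\mu$ is supported on $[-1,1]$.

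Work in $L^2(\pi)$, where $P$ is self-adjoint and positive semidefinite. Let $A=P^{1/2}\operatorname{diag}(v)P^{1/2}$. Since $P^{1/2}\mathbf 1=\mathbf 1$,
$$\mathbb E\prod_{t\le k}v(Z_t)=\langle\mathbf 1,A^k\mathbf 1\rangle.$$
For $v\in[0,1)^\Omega$ we have $\|A\|<1$, and so
$$\Lambda(v)=r_1\langle\mathbf 1,A\mathbf 1\rangle+\int\langle A\mathbf 1,(I-tA)^{-1}A\mathbf 1\rangle\,\mu(dt).$$
As $I-tA$ is positive definite, the integrand equals
$$\sup_y\ \big\{2\langle y,A\mathbf 1\rangle-\langle y,(I-tA)y\rangle\big\}.$$
This is a supremum of affine functions of $v$. Thus $\Lambda$ is convex on $[0,1)^\Omega$, and by continuity on the closed cube.

*Part (b).* We first find symmetric matrices at which convexity fails, and then realize them by a chain.

**Step 1: the matrices.** Choose $y_0,\dots,y_{n-1}$ with $\sum_{i,j<n}y_iy_jr_{i+j+2}<0$. For small $\epsilon>0$, put $\lambda_i=i\epsilon$ for $1\le i\le n$. Solve the Vandermonde system for $\zeta_1,\dots,\zeta_n$ so that
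$$\tilde y_k:=\sum_i\zeta_i\lambda_i^k\quad\text{equals }y_k\text{ for }0\le k<n.$$
Then $\zeta_i=O(\epsilon^{1-n})$, so $\sum_{k\ge n}|\tilde y_k|=O(\epsilon)$. Since $r$ is bounded, we can fix $\epsilon<1/n$ such that
$$\sum_{i,j\ge0}\tilde y_i\tilde y_jr_{i+j+2}<0.$$

In $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, let
$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_n),\qquad c=(\epsilon',1,\dots,1),\qquad H=\sum_{i\ge1}\zeta_i(e_0e_i^{\top}+e_ie_0^{\top}).$$
If $\lambda_0=\epsilon'=0$, then $HA^jc=\tilde y_je_0$ and $Ae_0=0$. The coefficient of $u^2$ in $c^{\top}(A+uH)^kc$ is then $\sum_{i+j=k-2}\tilde y_i\tilde y_j$. Therefore
$$\frac{d^2}{du^2}\,c^{\top}\psi(A+uH)\,c\,\Big|_{u=0}<0.\tag{5}$$
By continuity, (5) persists for small positive $\lambda_0$ and $\epsilon'$. Fix such values and rescale $c=(c(0),\dots,c(n))$ to unit length.

**Step 2: the chain.** Let $\hat\nu$ be the Laplace transform of $\nu$. The assumption on $\nu$ and dominated convergence give
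$$s\hat\nu(s)=\int_0^\infty s\,\nu((0,y/s])\,e^{-y}\,dy\to0\qquad(s\to\infty).$$
With $\delta=\sqrt{\hat\nu(s)/s}$, both $\delta s$ and $\hat\nu(s)/\delta$ tend to zero.

The chain has *slow* states $0,\dots,n$ and *fast* states $\bar1,\dots,\bar n$. For $j\in\{0,i\}$, it jumps from $\bar i$ to $j$ at rate $s/2$, and from $j$ to $\bar i$ at rate $\delta s/(2c(j)^2)$. It is irreducible, and reversible with respect to the weights $\varpi(j)=c(j)^2$ and $\varpi(\bar i)=\delta$.

Define
$$G_s(z,z')=\frac{P_{Q,\nu}(z,z')}{\varpi(z')},\qquad a_j=\frac{e_j}{c(j)},\qquad a_{\bar i}=\frac{a_0+a_i}2.$$
The matrix $G_s$ is symmetric. We claim that, as $s\to\infty$,
$$G_s(z,z')\to G_\infty(z,z'):=\langle a_z,a_{z'}\rangle.\tag{6}$$

Write $P_t=e^{tQ}$. The exit rates of slow states tend to zero, and those of fast states tend to infinity. Hence, for slow $j$,
$$P_t(z,j)/c(j)^2\to\langle a_z,a_j\rangle,$$
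uniformly for $t$ in compact subsets of $(0,\infty)$. Bounded convergence and symmetry prove (6) when either state is slow.

For fast states $z=\bar i$ and $z'$, condition on the first jump and use reversibility:
$$\frac{P_t(z,z')}\delta=\mathbf 1_{z=z'}\frac{e^{-st}}\delta+\int_0^tse^{-su}\,\frac12\sum_{j\in\{0,i\}}\frac{P_{t-u}(z',j)}{c(j)^2}\,du.$$
The first term has $\nu$-average at most $\hat\nu(s)/\delta\to0$. The second is bounded by $\max_jc(j)^{-2}$ and tends to $\langle a_z,a_{z'}\rangle$ for each $t>0$. This proves (6).

**Step 3: passing to the limit.** For a matrix $G$ and a vector $q$, let
$$\Xi(G,q)=\sum_kr_k\,\mathbf 1^{\top}(\operatorname{diag}(q)G)^{k-1}q.$$
This function is analytic wherever $\operatorname{diag}(q)G$ has spectral radius below 1. Summing over paths, and using $\langle a_z,c\rangle=1$, gives
$$\Lambda(v)=\frac{\Xi(G_s,\varpi v)}{1+n\delta},\qquad\Xi(G_\infty,q)=c^{\top}\psi\Big(\sum_zq_za_za_z^{\top}\Big)c,$$
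where $\varpi v$ is the coordinatewise product.

Take the interior point with $v(j)=\lambda_j$ and $v(\bar i)=1/2$. Then $\varpi v$ tends to a vector $q^*$ with $\sum_zq^*_za_za_z^{\top}=A$. The nonzero eigenvalues of $\operatorname{diag}(q^*)G_\infty$ are those of $A$, so $\Xi$ is analytic near $(G_\infty,q^*)$.

The matrices $a_za_z^{\top}$ span every $e_0e_i^{\top}+e_ie_0^{\top}$, and hence $H$. By (5), the Hessian of $\Xi(G_\infty,\cdot)$ at $q^*$ has a negative direction. By (6), so does the Hessian of $\Lambda$ at $v$ when $s$ is large. □

### 5.5 Proof of Theorem 3

We use two facts from [15, Theorems 7.3 and 5.2]. The reciprocal of a nonzero Stieltjes function is a Bernstein function. A Bernstein function that vanishes at zero is the Laplace exponent of a subordinator.

Here $\hat\nu$ is a mixture of the functions $\lambda/(\lambda+s)$, so it is a Stieltjes function. Thus $1/\hat\nu-1$ is the Laplace exponent of a subordinator $\Sigma$. Let $t_1<t_2<\cdots$ be an independent Poisson process of unit rate. The increments $\Sigma(t_{i+1})-\Sigma(t_i)$ are independent, with Laplace transform
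$$\int_0^\infty e^{-u}e^{-u(1/\hat\nu-1)}\,du=\hat\nu.$$

We may therefore take $Z_i=X(\Sigma(t_i))$, where $X$ is an independent stationary chain with generator $Q$. Given $X$, $\Sigma$ and $t_{k+1}$, the first $k$ Poisson points are an ordered uniform sample. Hence
$$\mathbb E\prod_{i=1}^kv(Z_i)=\mathbb E\bigg[\Big(\frac1{t_{k+1}}\int_0^{t_{k+1}}v\big(X(\Sigma(u))\big)\,du\Big)^k\bigg],$$
which is convex in $v\ge0$. □

## 6. INDEPENDENTLY UPDATED WEBSITES

In the hard instances, one hidden state affects many websites. Consider instead the following model of stale content.

Given the topic $f$, each version of website $w$ covers it independently with probability $p_{w,f}$. Each day starts with new versions. Between clicks, $w$ replaces its version with an unknown probability $\lambda_w\in[0,1]$, independently of everything else. The surfer approves the first website shown whose current version covers her topic.

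**Theorem 4.** *In this model, under Assumption 1, for every $\varepsilon>0$ there is a constant $C(R,\varepsilon)$ such that, for all $N\ge2$, some mechanism has expected error at most $\varepsilon$ after $C(R,\varepsilon)\,N\log N$ days.*

The proof is in Appendix A. Thus independent staleness alone cannot produce the $N^K$ barrier at fixed accuracy. The constant we obtain is not polynomial in $1/\varepsilon$.

## 7. EXAMPLES

### 7.1 Ratings

Geometric ratings, and their summable mixtures, are Hankel ratings. These include
$$k^{-2}=\int_0^1t^{k-1}\ln(1/t)\,dt,$$
which is used in the experiments of [1]. Every rating with $K\le2$ is also a Hankel rating.

If $3\le K<\infty$, the principal minor with indices $1$ and $K-1$ equals $r_2r_{2K-2}-r_K^2=-r_K^2<0$. No such rating is a Hankel rating.

The rating $R(k)=k2^{-k}$ has $r_k=(k-1)2^{-k-1}$, so $r_2r_4<r_3^2$ and it fails the condition too. Take a chain given by Theorem 2(b), and apply each bound of Theorem 1(b) with $m$ of order $\log(1/\varepsilon)$. For small $\varepsilon$ and large $N$, the number of days needed is $N^{\Theta(\log(1/\varepsilon))}$.

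### 7.2 A Chain with Three States

Let
$$P=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}.$$
This chain is reversible, with eigenvalues $1$, $2/3$ and $0$. With $R(k)=k^{-2}$, learning takes $\Theta(N/\varepsilon^2)$ days for small $\varepsilon$.

Now take $R(k)=\mathbf 1_{k\le K}$ with $K\ge3$, so that $\Lambda(v)=\mathbb E\prod_{t\le K}v(Z_t)$. At $v=(1,0,0)$ we have $\partial_3^2\Lambda=0$, because a path cannot visit both 1 and 3 without visiting 2. On the other hand, the path $1,\dots,1,2,3$ shows that $\partial_2\partial_3\Lambda>0$.

The Hessian is therefore indefinite at this point and at nearby interior points. For small $\varepsilon$ and $N\ge44K$, the same chain now requires $\Theta(N^K/\varepsilon^2)$ days.

## 8. CONCLUSIONS

Under Markovian churn, the concavity found in [1] is exactly what separates learning in a number of days linear in $N$ from exhaustive search. For reversible churn with rare short dwell times, a Hankel condition on the rating decides whether concavity is guaranteed.

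The constants in our lower bound decay exponentially with the exponent $m$, and we have not determined the best exponent at each accuracy. We also leave open the dwell times covered by neither Theorem 2(b) nor Theorem 3, and whether independent updates preserve concavity for every rating.

## APPENDIX

## A. PROOF OF THEOREM 4

Scale so that $R(1)=1$. Choose $m$ with $R(m+1)\le\varepsilon/4$, and from now on let $L$ be the sum (1) truncated at $m$. Choose an integer $J\ge24m^3/\varepsilon$. The proof of Lemma 3 uses only (1), so it handles $N<2J$ in a constant number of days. Assume that $N\ge2J$.

**A sparse comparator.** Sample $J$ websites from a minimizer of $L$, and form their empirical distribution. Any $m$ draws from it use distinct sample indices, except with probability at most $m^2/J$. Hence some $x^*$, whose coordinates are multiples of $1/J$, satisfies $L(x^*)\le\min L+m^2/J$.

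**The search tree.** A *node* is a set $W$ of websites with positive weights that are multiples of $1/J$ and sum to at most 1. Let $D_W$ consist of the strategies that have these weights on $W$ and are at most $1/J$ elsewhere. It is non-empty because $N-|W|\ge J$.

At each node, the mechanism computes a *candidate* $x\in D_W$ with
$$\langle\nabla L(x),x'-x\rangle\ge-J^{-2}\qquad\text{for all }x'\in D_W.\tag{7}$$
Let $U=\{w\notin W:x_w>1/(2J)\}$. The children of the node are obtained by adding one website of $U$ with any admissible weight. Starting from $W=\emptyset$, this gives a tree of depth at most $J$ in which each node has at most $2J^2$ children.

**Some candidate is good.** Descend from the root, each time adding a website of $U$ in the support of $x^*$, with its weight in $x^*$. We reach a node where $x=x^*$ on $W$ and $x^*=0$ on $U$. There $x+(x^*-x)/(2J)\in D_W$, so (7) gives
$$\langle\nabla L(x),x^*-x\rangle\ge-2/J.$$

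Let $L^W$ be the loss when every website outside $W$ is replaced before each click. It has three properties.

- We have $L\ge L^W$, since replacement can only increase the number of independent versions seen.
- With the coordinates in $W$ fixed, $L^W$ is convex. Indeed, given $f$ and the content of $W$, it is a polynomial with non-negative coefficients in $\sum_{w\notin W}x_w(1-p_{w,f})$.
- At the candidate, $|L-L^W|\le m^2/J$ and $\|\nabla L-\nabla L^W\|_\infty\le m^3/J$. Indeed, the two miss probabilities of a sequence agree unless it repeats a website outside $W$. Such a repetition has probability at most $m^2/J$, even if one position is prescribed.

Together these give
$$L(x^*)\ge L^W(x^*)\ge L^W(x)+\langle\nabla L^W(x),x^*-x\rangle\ge L(x)-\frac{m^2+2m^3+2}J.$$
Thus $L(x)\le\min L+6m^3/J\le\min L+\varepsilon/4$.

**Computing a candidate.** We use Frank–Wolfe steps [16]. Put $\gamma=J^{-2}$. We have
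$$\partial_wL(x)=\sum_{t\le m}\mathbb E\Big[\sum_{k=t}^mr_k\mathbf 1_{Y>k}\ \Big|\ w_t=w\Big].$$
Each of these $mN$ expectations can be sampled in one day, by forcing $w$ into position $t$. By Hoeffding's inequality, $O(N\log N)$ days estimate all coordinates of the gradient within $\gamma/8$, with any fixed confidence.

Minimize the estimated value of $\langle\nabla L(x),x'-x\rangle$ over $x'\in D_W$. If the minimum is at least $-3\gamma/4$, then (7) holds and we stop. Otherwise the true slope towards the minimizer is at most $-\gamma/2$. The second derivative along this segment is at most $4m^2$, so moving a fraction $\gamma/(8m^2)$ of the way lowers $L$ by at least $\gamma^2/(32m^2)$. We can therefore cap the number of steps at a constant.

Finally, estimate the loss of every candidate within $\varepsilon/8$ and output the best one. The number of gradients and losses estimated depends only on $R$ and $\varepsilon$. Hence $C(R,\varepsilon)N\log N$ days make all estimates accurate with probability at least $1-\varepsilon/4$. Truncation, the candidate, selection and failure each contribute at most $\varepsilon/4$ to the error. □

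## B. REDUCING THE NUMBER OF TOPICS

Fix a pair $(P,R)$ that is not regular and a finite $m\le K$. All miss probabilities in Section 5.2 are at most some $\bar b<1$. Given $0<\eta<1$, let $\ell=\lceil\ln\eta/\ln\bar b\rceil$.

Replace the topic distribution of each planted instance by the empirical distribution of $O(\eta^{-2}\ell\log N)$ independent samples. By Hoeffding's inequality and a union bound, some outcome preserves the miss probability of every sequence of length at most $\ell$ within $\eta$. Longer sequences have miss probability at most $\eta$ in both instances. Hence the loss changes by at most $R(1)\eta$.

Given the past and the mechanism's randomness, a day's feedback is determined by $Y$. Its law changes by at most $(\ell+1)\eta$ in total variation. The expected error therefore changes by at most
$$R(1)\big(2+T(\ell+1)\big)\eta.$$

The lower bound in Theorem 1(b) is at least a constant times $T^{-1/2}$. Taking $\eta$ to be a sufficiently small constant times $T^{-2}$ thus preserves half of that bound, using only $O(T^4\log(2T)\log N)$ topics.
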